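# THE MEMORY COST OF AN UNKNOWN DELAY IN POINTWISE IDENTIFICATION OF HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-linearity of a Hammerstein system, of Hölder smoothness $s$, is to be estimated at a given point in one pass over $n$ observations, with $B\ge C\log^2 n$ bits of memory. The input is white, the noise is sub-Gaussian and may be coloured, and the impulse response has a dominant term at a lag $d\le D\le n/4$. All rates are up to logarithmic factors. If $d$ is known, the minimax mean square error is $n^{-2s/(2s+1)}+D/(nB)$. If $d$ is unknown, an algorithm that keeps a few Fourier coefficients attains $(n\min\{1,B/D\})^{-2s/(2s+1)}$. This rate is shown to be optimal when $B\ge D^2/n$ or $B\le (n/D)^{2s}$, which covers every admissible $B$ if $D\le n^{(2s+1)/(2s+2)}$. Ignorance of the delay thus costs at most a logarithmic factor with unlimited memory, but can cost a power of $n$ with limited memory.

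**Key Words.** Hammerstein system, non-parametric identification, unknown delay, finite memory, minimax rate.

## 1. INTRODUCTION

Greblicki and Hasiewicz [7], following [8], recover the non-linearity of a Hammerstein system at a point by regressing the output $Y_{i+d}$ on the input $U_i$. They admit a delay in the linear part, and they compare their algorithms by the storage required. These two matters interact. An input must be remembered until its output arrives, and without knowing $d$ one cannot tell which output to wait for. We ask how much this ignorance costs an algorithm with $B$ bits of memory.

With a known delay $d\le D$, only the rare inputs near the point of interest have to be remembered. The memory limit then adds about $D/(nB)$ to the classical rate of [16]. With an unknown delay, the worst-case error is that of a record shortened from $n$ to $n\min\{1,B/D\}$. We prove these statements up to logarithmic factors, under the assumptions of Section 2. The matching lower bound for the unknown delay needs $B\ge D^2/n$ or $B\le(n/D)^{2s}$. In the remaining range we obtain a weaker bound.

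The memory needed for one-pass regression is studied in [12], [19], and for mean estimation in [18]. There the observations are independent and no delay occurs. The known-delay problem, which is our benchmark, is close to one-way distributed estimation [9], [10]. The idea of recording only the samples near the point appears in [10]. Delay estimation from a compressed signal is treated in [17], where the receiver keeps its whole record. Locating a known pulse from random frequency samples is analysed in [6], and our search for the delay uses that principle.

The closest lower bounds concern finding one informative coordinate, or one correlated pair, among many [3], [14], [15]. They assume independent samples, each of which is seen whole. Here the natural sample would be a stretch of about $D$ observations. Such stretches are dependent, and for large $D$ a single one, seen whole, reveals the delay. Our main result, Theorem 3, uses two restrictions together: few inputs can be kept waiting, and few lags can be followed at once. Its proof rests on an array that is a martingale both in the inputs and in the outputs.

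## 2. THE SYSTEM

The system operates in steady state and is described by

$$Y_t=\sum_{p\ge0}\lambda_p\,m(U_{t-p})+Z_t,\qquad Z_t=\sum_{p\ge0}\omega_p\,\xi_{t-p}. \tag{2.1}$$

Fix a point $u\in(0,1)$ and constants $s,H>0$, $A\ge1$, $0\le\gamma<1$, $0<f_0\le1\le f_1$. Put $l=\lceil s\rceil-1$. Only the following is known about the system.

(*a*) The $U_t$ are i.i.d. on $[0,1]$, with a density between $f_0$ and $f_1$.

(*b*) $|m^{(j)}|\le H$ for $0\le j\le l$, and $|m^{(l)}(v)-m^{(l)}(v')|\le H|v-v'|^{s-l}$. As in [7], $Em(U_0)=0$.

(*c*) $\sum_p|\lambda_p|\le A$. For some $d\in\{0,\dots,D\}$, called the delay, $\lambda_d=1$ and $|\lambda_p|\le\gamma$ for $p\ne d$.

(*d*) $\sum_p|\omega_p|\le A$. The $\xi_t$ are i.i.d., independent of the input, and $Ee^{x\xi_0}\le e^{x^2/2}$ for all real $x$.

Condition (*c*) fixes the scale and sign of $m$, which the data cannot otherwise determine.

A *$B$-bit algorithm* starts from a fixed state $M_0$, computes

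$$M_t=\Psi_t(M_{t-1},U_t,Y_t)\in\{0,1\}^B,\qquad t=1,\dots,n, \tag{2.2}$$

and returns a function $\hat m$ of $M_n$. The maps are arbitrary measurable functions and may depend on a random seed independent of the data.

Let $R_{\rm un}$ be the infimum, over such algorithms, of the supremum of $E(\hat m-m(u))^2$ over systems satisfying (*a*)-(*d*). Let $R_{\rm kn}$ be the same quantity when the algorithm may depend on $d$. We write

$$\alpha=\frac{2s}{2s+1},\qquad \nu=n\min\{1,B/D\},$$

and assume throughout that

$$n\ge n_0,\qquad 1\le D\le n/4,\qquad B\ge C_0\log^2 n. \tag{2.3}$$

The constants $n_0$ and $C_0$ are sufficiently large. They, and all positive constants $c,C,c_1,C_1,\dots$, depend only on the quantities fixed above. Logarithms are natural.

## 3. IDENTIFICATION ALGORITHMS

For a bandwidth $h\le\min\{u,1-u\}$, let $g=(g_0,\dots,g_l)^T$, where

$$g_j(v)=\Big(\frac{v-u}{h}\Big)^j\,1\{|v-u|\le h\}.$$

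Put $\Sigma=h^{-1}Eg(U_0)g(U_0)^T$ and $\beta=h^{-1}Eg(U_0)m(U_0)$. For white and coloured noise alike,

$$Eg(U_i)Y_{i+p}=h\lambda_p\beta, \tag{3.1}$$

with $\lambda_p=0$ for $p<0$. Let $e_0=(1,0,\dots,0)^T$. The bounds on the input density and Taylor's formula give

$$\|\Sigma^{-1}\|\le C,\qquad |\beta|\le C,\qquad |e_0^T\Sigma^{-1}\beta-m(u)|\le Ch^s. \tag{3.2}$$

Both algorithms use words of $O(\log n)$ bits and return zero if the memory overflows.

### 3.1. Known Delay

Take $h=n^{-1/(2s+1)}$ and $\tau=\lceil C_1Dh\log n/B\rceil$, with $C_1$ large. Let $I$ be the set of multiples of $\tau$ in $(n/2,3n/4]$. For a given lag $p\le D$, compute

$$\hat\Sigma=\frac1{h|I|}\sum_{i\in I}g(U_i)g(U_i)^T,\qquad \hat\beta_p=\frac1{h|I|}\sum_{i\in I}g(U_i)Y_{i+p}. \tag{3.3}$$

To do so, keep a queue of the pairs $(i,g(U_i))$, $i\in I$, for which $g(U_i)\neq0$ and $Y_{i+p}$ has not yet arrived. Let $\hat m_p$ be $e_0^T\hat\Sigma^{-1}\hat\beta_p$ clipped to $[-H,H]$, or zero if $\hat\Sigma$ is singular.

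**Theorem 1**
Under (*a*)-(*d*) and (2.3), the estimate $\hat m_d$ can be computed with $B$ bits, and it gives

$$R_{\rm kn}\le C\Big(n^{-\alpha}+\frac D{nB}\Big)\log^4 n .$$

### 3.2. Unknown Delay

A delay changes the phase of a frequency component but not its frequency. One small set of frequencies can therefore serve all lags at once.

We may assume $D\ge\lfloor\log^2n\rfloor$, since raising $D$ to this value leaves $\nu$ unchanged. Put

$$L=2D,\qquad N=\lfloor n/(2L)\rfloor,\qquad F=\min\{D,\lfloor c_0B/\log n\rfloor\},\qquad h=(NF)^{-1/(2s+1)},$$

with $c_0$ small. Choose $\Omega\subset\{1,\dots,L-1\}$ of size $F$ such that $K(x)=F^{-1}\sum_{k\in\Omega}\cos(2\pi kx/L)$ satisfies

$$|K(x)|\le\frac{1-\gamma}{8A}\qquad\text{for integers }0<|x|<L. \tag{3.4}$$

Such a set exists; see Section 7.2.

Cut the first $NL$ observations into $N$ segments of length $L$. For $k\in\Omega$ and $0\le j\le l$, accumulate

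$$S_j(k)=\sum_{\rm segments}\Big(\sum_i g_j(U_i)e^{2\pi{\rm i}ki/L}\Big)\Big(\sum_tY_te^{-2\pi{\rm i}kt/L}\Big),$$

where $i$ and $t$ run over the segment. Then evaluate, one lag at a time,

$$T_j(p)=\frac1{hNF(L-p)}\,{\rm Re}\sum_{k\in\Omega}S_j(k)e^{2\pi{\rm i}kp/L},\qquad 0\le p\le D. \tag{3.5}$$

Let $\hat d$ maximize $\max_j|T_j(p)|$. On the second half of the record, run the algorithm of Section 3.1, with its own bandwidth and with $p=\hat d$.

**Theorem 2**
Under (*a*)-(*d*) and (2.3), the estimate $\hat m_{\hat d}$ can be computed with $B$ bits, and it gives

$$R_{\rm un}\le C\,\nu^{-\alpha}\log^4n .$$

## 4. LOWER BOUNDS

Consider a pure delay with i.i.d. inputs and independent standard Gaussian white noise:

$$Y_t=m(U_{t-d})+Z_t,\qquad |m|\le\varepsilon,\qquad \rho^2=Em^2(U_0). \tag{4.1}$$

Denote the law of the data by $P_d$. Let $P_0$ denote the law under which the input and output sequences have the same distributions as in (4.1) but are independent of each other. Write $P^M$ for the law of the final state together with the seed.

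**Theorem 3**
There is an absolute constant $c>0$ with the following property. Let $n$ be large, $1\le L\le n$, $B\ge\log n$, and

$$\varepsilon\log n\le c,\qquad \min\{B\varepsilon^2,L\rho^2\}\log n\le c,\qquad nB\rho^2\log^2n\le cL. \tag{4.2}$$

Then every $B$-bit algorithm satisfies

$$\frac1L\sum_{d=L+1}^{2L}{\rm TV}(P_d^M,P_0^M)\le\frac14 .$$

The last condition in (4.2) involves the mean power $\rho^2$. For a known delay, the corresponding condition involves the peak power $\varepsilon^2$; see (7.8). For a bump of width $h$ the two powers differ by a factor of order $h$, and this separates the two rates.

**Theorem 4**
Under (2.3),

$$R_{\rm kn}\ge c\Big(n^{-\alpha}+\frac D{nB}\Big),\qquad R_{\rm un}\ge\frac c{\log^2n}\,\min\big\{\nu^{-\alpha},\ \max\{B^{-1},D^{-\alpha}\}\big\}. \tag{4.3}$$

In particular, $R_{\rm un}\ge c\,\nu^{-\alpha}/\log^2n$ if $B\ge D^2/n$ or $B\le(n/D)^{2s}$. One of these two conditions always holds when $D\le n^{(2s+1)/(2s+2)}$.

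## 5. EXAMPLES

We omit logarithmic factors in the following two examples. Let $m$ be Lipschitz, so that $s=1$ and the rate with unlimited memory is $n^{-2/3}$.

*1.* Let $D=n^{1/3}$ and $B=C_0\log^2n$. The minimax error is $n^{-2/3}$ if the delay is known and $n^{-4/9}$ if it is not.

*2.* Let $D=n^{3/4}$ and $B=n^{5/12}$. The two errors are again $n^{-2/3}$ and $n^{-4/9}$. Here the bump used in the lower bound has $D\rho^2\approx n^{1/12}$. A single stretch of $4D$ observations would reveal the delay to an algorithm with unlimited memory.

**Corollary 1**
Let $D\le n^{1-\delta}$ for a fixed $\delta>0$. Up to logarithmic factors in both the error and the memory, the least memory with which the rate $n^{-\alpha}$ can be attained is $1+Dn^{-1/(2s+1)}$ for a known delay, and $D$ for an unknown one.

This follows from Theorems 1, 2 and 4. For the unknown delay, $D^{-\alpha}$ exceeds $n^{-\alpha}$ by a power of $n$, so (4.3) forces $\nu$ to be within a logarithmic factor of $n$.

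The same arguments apply when the delay itself is the goal.

**Corollary 2**
In (4.1), let $m$ be known, $Em(U_0)=0$, $\varepsilon\le1$ and $d\le D$, and assume (2.3). If $\nu\rho^2\ge C\log^4n$, a $B$-bit algorithm finds $d$ with probability at least $1-1/n$. If (4.2) holds with $L=\lfloor D/2\rfloor\ge1$, every $B$-bit algorithm finds $d$ with probability at most $1/4+1/L$ for some $d$.

For the first claim, use (3.5) with the single function $g_0=m/\varepsilon$ and with $h=\rho^2/\varepsilon^2$. Then $\beta=\varepsilon$, and (7.3) below excludes $\hat d\ne d$. The second claim follows from Theorem 3, because $\sum_dP_0(\hat d=d)\le1$.

## 6. FINAL REMARKS

Under (*a*)-(*d*), neither algorithm needs the input density, the noise spectrum or the remaining terms of the impulse response. The lower bound for $R_{\rm un}$ holds even when everything but the delay and the sign of $m$ is known.

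The results concern the worst case at a point. The characteristics that produce the gap between the two rates vanish outside a small neighbourhood of $u$, so other inputs give no help in finding the delay.

We have not determined the powers of the logarithm. Nor have we determined $R_{\rm un}$ for $(n/D)^{2s}<B<D^2/n$, where Theorem 2 and (4.3) can differ by a power of $n$. Removing the middle condition of (4.2) would close this gap.

## 7. APPENDIX

### 7.1. Proof of Theorem 1

**Lemma 1**
Let $|\phi|\le1$ and $E\phi^2(U_0)\le Ch$. Let $a=(a_{it})$ be a finite real matrix whose rows have Euclidean norm at most 1. Put $X_i=\phi(U_i)-E\phi(U_0)$ and $Q=\sum_{i,t}a_{it}X_iY_t$. With probability at least $1-n^{-4}$,

$$|Q-EQ|\le C\big(1+\sqrt h\,\|a\|_{\rm HS}\big)\log^{3/2}n .$$

*Proof.* By Markov's inequality with $r=\lceil4\log n\rceil$, it suffices to show that $\|Q-EQ\|_r\le Cr^{3/2}(1+\sqrt h\|a\|_{\rm HS})$. By (2.1), Minkowski's inequality and a shift of the columns of $a$, we may replace $Y_t$ by $\xi_t$ or by $m(U_t)$.

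Independent centred vectors $v_i$ in a Hilbert space, with $|v_i|\le b$, satisfy [11]

$$\Big\|\,\big|\textstyle\sum_iv_i\big|\,\Big\|_r\le C\Big(\big(r\sum_iE|v_i|^2\big)^{1/2}+rb\Big),\qquad r\ge2. \tag{7.1}$$

Let $a_i$ be the $i$-th row of $a$. Given the inputs, $\sum a_{it}X_i\xi_t$ is sub-Gaussian with parameter $|\sum_iX_ia_i|$. Hence (7.1) yields the required bound.

For $m(U_t)$, apply (7.1) directly to the centred diagonal terms. For the other terms use the decoupling inequality [4, Theorem 3.1.1]:

$$\Big\|\sum_{i\ne t}a_{it}X_i\,m(U_t)\Big\|_r\le C\Big\|\sum_{i\ne t}a_{it}X_i\,m(U'_t)\Big\|_r,$$

where $U'$ is an independent copy of $U$. The variables $m(U_t')$ are bounded and centred, so the argument given for $\xi_t$ applies. □

By (2.3), $|I|\ge cn/\tau$ and $h|I|\ge1$. Put $\delta_1=(h|I|)^{-1/2}\log^{3/2}n$. Apply Lemma 1 with $\phi=g_j$ and $a_{it}=1\{i\in I,\ t=i+p\}$. The term removed by centring, $Eg_j(U_0)\sum_{i\in I}Y_{i+p}$, is sub-Gaussian with parameter $Ch\sqrt{|I|}$. Apply also (7.1) to $\hat\Sigma$. With probability $1-O(n^{-3})$,

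$$\|\hat\Sigma-\Sigma\|+\max_{p\le D}|\hat\beta_p-\lambda_p\beta|\le C\delta_1 .$$

If $\delta_1$ is below a small constant, (3.2) gives $|\hat m_p-\lambda_pm(u)|\le C(h^s+\delta_1)$. Otherwise this holds by clipping. Thus, on the same event,

$$\max_{p\le D}|\hat m_p-\lambda_pm(u)|^2\le C\Big(n^{-\alpha}+\frac D{nB}\Big)\log^4n. \tag{7.2}$$

It remains to count bits. By Chernoff's bound, with probability $1-O(n^{-3})$ all $|Y_t|\le n$ and, for every $p\le D$, the queue never holds more than $C(Dh/\tau+\log n)$ items. On this event, words of $C\log n$ bits give all the sums to within $n^{-2}$, which does not affect (7.2). The memory used is at most $C(B/C_1+\log^2n)\le B$. The exceptional events add $O(n^{-3})$ to the risk. □

### 7.2. Proof of Theorem 2

Draw $\Omega$ at random without replacement. Then $EK(x)=-1/(L-1)$ for $0<|x|<L$. By (2.3), $F/\log n$ exceeds any prescribed constant. Hoeffding's inequality and a union bound therefore show that (3.4) holds for some $\Omega$.

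The first stage keeps $O(F)$ words, which is at most $B$ bits. Rounding is handled as in Section 7.1.

Put $a_{it}=(F/L)K(t-i-p)$ if $i$ and $t$ lie in the same segment, and $a_{it}=0$ otherwise. Then

$$T_j(p)=\frac{L}{hNF(L-p)}\sum_{i,t}a_{it}\,g_j(U_i)Y_t .$$

By Parseval's identity, each row of $a$ has squared norm at most $F/L$, so $\|a\|_{\rm HS}^2\le NF$. The columns sum to zero because $0\notin\Omega$, so $g_j$ may be centred. Also $L/(L-p)\le2$ and $hNF\ge1$. By Lemma 1, with probability $1-O(n^{-3})$,

$$\max_{j,p}|T_j(p)-ET_j(p)|\le\delta_2:=C(hNF)^{-1/2}\log^{3/2}n .$$

By (3.1),

$$ET_j(p)=\beta_j\sum_{p'=0}^{L-1}\frac{L-p'}{L-p}\,K(p'-p)\,\lambda_{p'} .$$

Hence (3.4) gives $|ET_j(p)-\beta_j\lambda_p|\le|\beta_j|(1-\gamma)/4$.

Let $b=\max_j|\beta_j|$. On the above event, the value of $\max_j|T_j(p)|$ at $p=d$ exceeds its value at every other lag by at least $b(1-\gamma)/2-2\delta_2$. Therefore

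$$\hat d=d\qquad\text{or}\qquad b\le4\delta_2/(1-\gamma). \tag{7.3}$$

In the second case $|m(u)|\le C(\delta_2+h^s)$ by (3.2). Since $NF\ge c\nu/\log n$, in both cases

$$|\lambda_{\hat d}\,m(u)-m(u)|^2\le C(\delta_2+h^s)^2\le C\nu^{-\alpha}\log^4n .$$

Bound (7.2) is uniform in $p$, so it applies to $\hat d$. Finally, $n^{-\alpha}+D/(nB)\le2\nu^{-\alpha}$. □

### 7.3. Proof of Theorem 3

It suffices to treat each value of the seed separately. Divide time into epochs $\mathcal E_k=\{(k-1)L+1,\dots,kL\}$, $1\le k\le\lceil n/L\rceil$, and let the state stay unchanged after time $n$. Write $\mathbf Y_k$ for the outputs of epoch $k$. States with non-positive index are constant. Outputs and epochs with non-positive index are omitted. Throughout, $L<d\le2L$.

Let $\varphi$ be the standard normal density and $q(y)=E\varphi(y-m(U_0))$. Put

$$\kappa(v,y)=\frac{\varphi(y-m(v))}{q(y)}-1 .$$

Under $P_0$, this function has mean zero in each argument when the other is fixed.

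If an input has density $\theta$ relative to the law of $U_0$, its output has density $\mathsf T\theta(y)=E\,\theta(U_0)(1+\kappa(U_0,y))$ relative to $q$. We also write $\mathsf T$ for the tensor powers of this operator. Norms $\|\cdot\|_r$ are taken under $P_0$.

**Lemma 2**
Let $r\ge2$ and let $r\varepsilon$ be at most a small absolute constant. Then:

(i) $|\kappa(v,y)|\le(|m(v)|+\rho)\chi(y)$ for a function $\chi$ with $\|\chi\|_r\le C\sqrt r$;

(ii) $E_0(1+\kappa)^r\le1+Cr^2\rho^2$;

(iii) $\|\mathsf T\theta\|_r\le\|\theta\|_\infty^{C_2r\varepsilon^2}$ for every joint density $\theta$ of finitely many inputs.

*Proof.* Put $z=|y|+\varepsilon$ and $\chi(y)=ze^{2\varepsilon z}$. For $|x|\le\varepsilon$ we have $|\partial_x\log\varphi(y-x)|\le z$. Hence $|\varphi(y-x)-\varphi(y-x')|\le|x-x'|\chi(y)q(y)$ for $x,x'\in[-\varepsilon,\varepsilon]$. Take $x=m(v)$ and average over $x'=m(U_0)$ to get the bound on $\kappa$. Under $q$, the variable $z$ is dominated by $|Z_0|+1$, so the Cauchy-Schwarz inequality bounds $\|\chi\|_r$. This proves (i).

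Let $\zeta(y)\ge-1$ have mean zero and satisfy $|\zeta|\le\sigma\chi$ with $\sigma\le4\varepsilon$. Then $1+|\zeta|\le e^{6\varepsilon z}$, and Taylor's formula gives

$$E_0(1+\zeta)^r\le1+r^2\sigma^2E_0\chi^2e^{6r\varepsilon z}\le1+C_3r^2\sigma^2 .$$

Taking $\zeta=\kappa(v,\cdot)$ and averaging over $v$ proves (ii).

For a density $\theta$ of one input, take $\zeta=\mathsf T\theta-1$ and $\sigma=2\varepsilon\|\theta-1\|_1$. We obtain

$$\log\|\mathsf T\theta\|_r\le4C_3r\varepsilon^2\|\theta-1\|_1^2 .$$

Put $\vartheta=8C_3r\varepsilon^2\le1/2$ and $r'=1/(1-\vartheta)$. The inequalities of Jensen and Pinsker give

$$\log\|\theta\|_{r'}\ge\vartheta\,E_0\theta\log\theta\ge\vartheta\|\theta-1\|_1^2/2 .$$

Thus $\|\mathsf T\theta\|_r\le\|\theta\|_{r'}$ for all $\theta\ge0$, by homogeneity. Since $r'\le r$, Minkowski's integral inequality extends this to tensor powers, as in [1]. For a density, $\|\theta\|_{r'}\le\|\theta\|_\infty^{\vartheta}$, and (iii) follows. □

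**Lemma 3**
Let $r$ be as in Lemma 2. Let $\mathcal A$ be generated by some outputs and states with times at most $(k-1)L$. Suppose that at most three of these states have times exceeding $(k-3)L$. Let $\Gamma$ be the conditional likelihood ratio of $\mathbf Y_k$ given $\mathcal A$, for $P_d$ against $P_0$. Then

$$E_d\Gamma^{r-1}\le\exp\big(Cr^2\min\{B\varepsilon^2,L\rho^2\}\big).$$

*Proof.* Let $\theta$ be the conditional density, under $P_d$ and given $\mathcal A$, of $\mathbf U=(U_{t-d})_{t\in\mathcal E_k}$. Then $\Gamma=\mathsf T\theta(\mathbf Y_k)$ and $E_d[\Gamma^{r-1}\mid\mathcal A]=\|\mathsf T\theta\|_r^r$.

Let $\mathcal A'$ be obtained from $\mathcal A$ by omitting the states later than $(k-3)L$. Under $P_d$, the vector $\mathbf U$ is independent of $\mathcal A'$. Hence $\theta\le1/\pi$, where $\pi$ is the conditional probability, given $\mathcal A'$, of the realized values of the omitted states. We have $E_d(1/\pi)\le2^{3B}$. Since $C_2r^2\varepsilon^2\le1$, Lemma 2(iii) and Jensen's inequality give the bound with $B\varepsilon^2$.

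By convexity, we also have

$$\|\mathsf T\theta\|_r^r\le\int\theta(\mathbf v)\prod_t\|1+\kappa(v_t,\cdot)\|_r^r\,dP_0(\mathbf v).$$

The $P_d$-average of $\theta$ is 1. Lemma 2(ii) now gives the bound with $L\rho^2$. □

We need one more fact. Since $d>L$, the inputs of epoch $k$ are independent of $\mathbf Y_k$ and of the earlier epochs, under both $P_d$ and $P_0$. Consequently:

(∗) Given $\mathbf Y_k$, $M_{(k-1)L}$ and any other information on earlier epochs, the states of epoch $k$ have the same conditional law under $P_d$ and $P_0$.

*Step 1. Expansion of the likelihood ratio.* Put

$$\ell_d(t)=\prod_{j=1}^t\big(1+\kappa(U_{j-d},Y_j)\big),\qquad \mathcal F_k=\sigma(M_L,M_{2L},\dots,M_{kL}).$$

The likelihood ratio on $\mathcal F_k$ is $\Lambda_d(k)=E_0[\ell_d(kL)\mid\mathcal F_k]$, with $\Lambda_d(k)=1$ for $k\le0$. Under $P_0$ and given $\mathcal F_{k-1}$, the state $M_{kL}$ is independent of the data before epoch $k$. Therefore

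$$\Lambda_d(k)-\Lambda_d(k-1)=E_0\Big[\sum_{t\in\mathcal E_k}\kappa(U_{t-d},Y_t)\,\ell_d(t-1)\,\Big|\,\mathcal F_k\Big]. \tag{7.4}$$

For $i=t-d$, let $\Pi_i$ consist of $M_{i-1}$ and the states $M_{jL}$ with $jL<i$. Define

$$G_{d,t}=E_0[\ell_d(t-1)\mid\Pi_i,Y_i,\dots,Y_{t-1}].$$

This is the likelihood ratio of the conditioning variables. By independence, it does not change if all $(U_j,Y_j)$, $j\ge i$, are added to them. The enlarged collection determines both $\mathcal F_k$ and $\kappa(U_i,Y_t)$. Hence $\ell_d(t-1)$ may be replaced by $G_{d,t}$ in (7.4). Moreover,

$$G_{d,t}\ \text{depends only on inputs before time }t-d\text{ and outputs before time }t. \tag{7.5}$$

Let $a_0=2e^3$. For a fixed $k$, form the $L\times L$ matrix

$$\Xi_{d,t}=\kappa(U_{t-d},Y_t)\min\{G_{d,t},a_0\},\qquad L<d\le2L,\quad t\in\mathcal E_k .$$

Truncating large likelihood ratios is a usual device in memory bounds; compare [13]. Now (7.4) becomes $\Lambda_d(k)-\Lambda_d(k-1)=V_d(k)+W_d(k)$, where

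$$V_d(k)=E_0\Big[\sum_t\Xi_{d,t}\,\Big|\,\mathcal F_k\Big],\qquad W_d(k)=E_0\Big[\sum_t\kappa(U_{t-d},Y_t)(G_{d,t}-a_0)_+\,\Big|\,\mathcal F_k\Big].$$

By (7.5), the $V_d(k)$ are martingale differences in $k$ under $P_0$. From now on, $r=\lceil8\log n\rceil$. Lemmas 2 and 3 apply by the first condition in (4.2).

*Step 2. The truncated part is negligible.* Fix $d$ and $t\in\mathcal E_k$, and let $i=t-d$. Then $(k-3)L\le i-1<(k-1)L$.

Starting from $\mathcal F_{k-3}$, reveal in turn

$$\mathbf Y_{k-2},\quad M_{(k-2)L},\quad \mathbf Y_{k-1},\quad M_{(k-1)L},\quad \mathbf Y_k .$$

If $i-1>(k-3)L$, reveal $M_{i-1}$ together with the last state of its epoch. By (∗), the likelihood ratio of everything revealed is $\Lambda^*=\Lambda_d(k-3)\Gamma_1\Gamma_2\Gamma_3$, with each $\Gamma_j$ as in Lemma 3. Markov's inequality and the second condition in (4.2) give

$$P_d(\Gamma_j>e)\le e^{1-r}e^{r/2}\le en^{-4}.$$

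The variables defining $G_{d,t}$ are among those revealed, and they determine $\Lambda_d(k-3)$. By Jensen's inequality,

$$E_0\big[(G_{d,t}-a_0)_+;\ \Lambda_d(k-3)\le2\big]\le P_d\big(\Lambda^*>a_0,\ \Lambda_d(k-3)\le2\big)\le3en^{-4}.$$

Under $P_0$, the pair $(U_i,Y_t)$ is independent of $(G_{d,t},\Lambda_d(k-3))$, and $E_0|\kappa|\le2$. Summing over $t$ and $k$, we get

$$E_0\sum_k|W_d(k)|\,1\{\Lambda_d(k-3)\le2\}\le Cn^{-3}. \tag{7.6}$$

*Step 3. The martingale in the inputs.* Write $\Xi=\sum_i\Xi^{(i)}$, where $\Xi^{(i)}$ retains the entries with $t-d=i$. There are fewer than $2L$ terms. By (7.5), they are martingale differences in $i$ under $P_0$, conditionally on all outputs.

Each $\Xi^{(i)}$ has at most one non-zero entry in every row and column. Its Schatten $r$-norm is therefore the $\ell_r$-norm of its entries. By Lemma 2(i),

$$E_0\|\Xi^{(i)}\|_{S_r}^2\le4a_0^2\rho^2L^{2/r}\|\chi\|_r^2\le Cr\rho^2 .$$

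By [2], for $r\ge2$ and any two matrices $X,X'$,

$$\|X+X'\|_{S_r}^2+\|X-X'\|_{S_r}^2\le2\|X\|_{S_r}^2+2(r-1)\|X'\|_{S_r}^2 .$$

If $E[X'\mid X]=0$, then $E\|X-X'\|_{S_r}^2\ge E\|X\|_{S_r}^2$, and so $E\|X+X'\|_{S_r}^2\le E\|X\|_{S_r}^2+2rE\|X'\|_{S_r}^2$. Iterating, we bound the operator norm:

$$E_0\|\Xi\|^2\le Cr^2L\rho^2 .$$

Let $\Xi'$ be obtained from $\Xi$ by replacing each $Y_t$, in the factor $\kappa$ only, by an independent copy $Y'_t$. The same proof applies to $\Xi'$. Put $Q=\|\Xi\|^2+E'\|\Xi'\|^2$, where $E'$ averages over the copies. Then

$$E_0Q\le Cr^2L\rho^2,\qquad \|Q\|_2\le Cn^2. \tag{7.7}$$

The second bound follows by passing to the Hilbert-Schmidt norm, since $\|\kappa\|_4\le C$.

*Step 4. The martingale in the outputs.* By (7.5), the columns $\Xi_t$ are martingale differences in the natural filtration of the data under $P_0$. For $w\in\mathbb R^L$, the squares of $\langle w,\Xi_t\rangle$ and their conditional expectations have total sum at most $Q|w|^2$.

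We have $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$. Successive conditioning, as in [5], therefore gives

$$E_0\Big[\exp\Big(\sum_t\langle w,\Xi_t\rangle-Q|w|^2/2\Big)\,\Big|\,\mathcal F_{k-1}\Big]\le1 .$$

Restrict this expectation to one value of $M_{kL}$, and let $e^{-J}$ be the conditional probability of that value. By Jensen's inequality,

$$\langle w,V(k)\rangle-|w|^2E_0[Q\mid\mathcal F_k]/2\le J\qquad\text{for every }w,$$

where $V(k)=(V_d(k))_d$. Optimizing over $w$, we find $|V(k)|^2\le2J\,E_0[Q\mid\mathcal F_k]$.

There are at most $2^B$ states, so $P_0(J>B+x)\le e^{-x}$. With $x=8\log n$, the Cauchy-Schwarz inequality and (7.7) yield

$$E_0|V(k)|^2\le2(B+x)E_0Q+2\|Q\|_2\,\|(J-B-x)_+\|_2\le CBL\rho^2\log^2n+Cn^{-2}.$$

*Step 5. Conclusion.* Suppose that

$$\max_k\Big|\sum_{j\le k}V_d(j)\Big|\le\frac1{16},\qquad \sum_k|W_d(k)|\,1\{\Lambda_d(k-3)\le2\}\le\frac1{16}.$$

Then induction on $k$ shows that $|\Lambda_d(k)-1|\le1/8$ for all $k$.

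The total variation distance on $\mathcal F_k$ equals $E_0(1-\Lambda_d(k))_+$. Doob's inequality and (7.6) thus give

$${\rm TV}(P_d^M,P_0^M)\le\frac18+256\sum_kE_0V_d(k)^2+Cn^{-3}.$$

Average over $d$ and apply Step 4 to each of the at most $2n/L$ epochs. The result is at most

$$\frac18+\frac{CnB\rho^2\log^2n}{L}+\frac Cn .$$

By the third condition in (4.2), this does not exceed $1/4$. □

### 7.4. Proof of Theorem 4

Take uniform inputs in (4.1). Let $\psi_0$ be a smooth function supported in $(-1/2,1/2)$ with $0\le\psi_0\le\psi_0(0)=1$. Put $\psi(x)=\psi_0(x)-\psi_0(x-1)$ and

$$m_\pm(v)=\pm\varepsilon\,\psi\big((v-u)/h\big).$$

If $h\le h_*=\min\{u,1-u\}/2$ and $\varepsilon\le c_1h^s$, these systems satisfy (*a*)-(*d*). Also $m_\pm(u)=\pm\varepsilon$ and $\rho^2\le2h\varepsilon^2$.

The law of $m_\pm(U_0)$ is symmetric, so both signs give the same $P_0$. Suppose the laws of the final state for the two signs, possibly averaged over $d$, are within total variation $1/2$. Then the usual two-point argument shows that the maximal risk is at least $\varepsilon^2/4$.

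*The term $n^{-\alpha}$.* The Kullback-Leibler divergence between the full records for the two signs is at most $2n\rho^2$. Taking $h=cn^{-1/(2s+1)}$ and $\varepsilon=c_1h^s$ gives $R_{\rm un}\ge R_{\rm kn}\ge cn^{-\alpha}$. This proves (4.3) for $B\ge D$. From now on, $B<D$.

*Known delay.* Take $d=D$, $L=\lceil D/2\rceil$ and $h=h_*$. Reveal all outputs and the last state of each epoch. By (∗), the chain rule and Lemma 3 with $r=2$,

$${\rm KL}(P_d^M\,\|\,P_0^M)\le\sum_kE_d\log\Gamma_k\le\sum_k\log E_d\Gamma_k\le CnB\varepsilon^2/D. \tag{7.8}$$

With $\varepsilon^2=cD/(nB)$, Pinsker's inequality puts the laws for both signs within $1/4$ of $P_0^M$. This proves the first bound in (4.3).

*Unknown delay.* Let $\varepsilon_0^2$ be the minimum in (4.3). Then $\nu\varepsilon_0^{2/\alpha}\le1$, and either $B\varepsilon_0^2\le1$ or $D\varepsilon_0^{2/\alpha}\le1$. Take

$$\varepsilon=c_2\varepsilon_0/\log n,\qquad h=(\varepsilon/c_1)^{1/s},\qquad L=\lfloor D/2\rfloor .$$

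Since $2+1/s=2/\alpha$, we have $\rho^2\le Cc_2^2\varepsilon_0^{2/\alpha}/\log^2n$. Thus (4.2) holds for small $c_2$. By Theorem 3, the laws for both signs, averaged over $d$, are within $1/4$ of $P_0^M$. This proves the second bound in (4.3).

Finally, for $B<D$ the minimum equals $\nu^{-\alpha}$ if $D\le\nu$ or $B\le\nu^\alpha$. These conditions read $B\ge D^2/n$ and $B\le(n/D)^{2s}$, respectively. Both can fail only if $D^{2s+2}>n^{2s+1}$. □
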